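# Estimating latent subgroup treatment effects from randomization alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Structured logistic-normal mixture models estimate the treatment effects of two latent subgroups by modeling the baseline response, the subgroup membership and the noise, and in high dimensions by assuming sparsity. We show that a randomized trial needs none of these assumptions. For an open dense set of joint laws of the covariates, the baseline response and the membership, an explicit estimator recovers both effects at the root-$n$ rate. The reason is that the response, reduced modulo the gap between the effects, does not depend on the membership. This also yields exact randomization tests, which are most powerful in finite samples against a broad class of alternatives. Under normal noise of variance $\sigma^2$, we derive the efficiency bound and a sharp resolution limit of $2\pi\sigma/\sqrt{\log n}$ for the gap. Finally, we determine how many subgroups can be handled. With $m$ responses and $K$ subgroups, the efficient information is generically nonsingular if and only if $K\le m+1$. With one response, three subgroups are generically not identified.

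**Keywords and phrases:** Latent subgroups, mixture models, randomization test, semiparametric efficiency, subgroup analysis.

## 1. Introduction

Subgroup analysis asks how much a treatment helps the patients who respond to it, and how much it helps the rest. Shen and He [14] addressed this question with a structured logistic-normal mixture model. Zhang et al. [19] extended the model to high dimensions. They proved strong selection consistency, and posterior contraction at the rate $\sqrt{|I_0|\log p/n}$ when $|I_0|$ of $p$ variables are active. Their theory requires a linear prognostic effect, logistic membership, normal noise, sparsity, and eigenvalue and signal strength conditions. A mixture can absorb skewness or an omitted prognostic effect, so one would like to know how much of a fitted subgroup effect comes from the trial and how much from the model.

Other approaches to latent effects also add structure. Bordes et al. [1] and Hunter et al. [6] identify location mixtures by assuming symmetric components. Heckman et al. [5] use deconvolution when the effect is independent of the baseline response. Mavroudeas et al. [11] take the subgroup to be a function of the covariates, and Lan et al. [8] learn the classes from pretreatment variables. Without such structure, the available results are bounds [4, 16], tests of a constant effect [3], and randomization inference for quantiles of individual effects [2].

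In this paper we keep only the structural part of the model of [19]: treatment is randomized, and its effect takes one of two unknown values. The baseline response and the membership may depend on the covariates, and on each other, in any way. This includes the model of [19] with more variables than patients and no sparsity.

We make four contributions. First, we show that the two effects are identified up to finitely many candidates under weak conditions, and that generically they can be estimated at the root-$n$ rate without estimating any nuisance function. Second, we construct exact tests for the pair of effects and prove a finite-sample optimality property. Third, we find the cost of dropping the model, in the form of an efficiency bound and a sharp phase transition. Fourth, we show that for a single response the phenomenon stops at two subgroups. The multinomial extension proposed in [19] therefore has to rely on modeling assumptions.

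Several ingredients have precedents. Periodicity conditions of the kind we use arise in dithered quantization [13], and in the description of two-point sums of uniform variables by Mao et al. [10]. For ordinal responses, an effect restricted to $\{0,1\}$ is known to determine the joint law of the potential outcomes [18]. Our estimating equations have the form of G-estimation, which applies directly when the intermediate variable is observed [15]. Our optimality proof ends with the argument of Lehmann and Stein [9], and the demand for validity without structure on high-dimensional nuisance functions follows Robins and Ritov [12]. We know of no earlier use of residues to estimate or test unknown effects of unobserved subgroups.

Section 2 presents the model and the procedures, and Section 3 states the theory. Section 4 evaluates our bounds for the ACTG 320 study, and Section 5 discusses limitations. The proofs are in Appendix A.

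## 2. Methodology

### 2.1. The two-subgroup model

We observe a response $y_i\in\mathbb R$, a treatment indicator $t_i\in\{0,1\}$ and covariates for $i=1,\dots,n$. The subgroup indicator $\delta_i\in\{0,1\}$ is latent. The model of [19] is

$$
y_i=z_i^T\beta+t_i\{\delta_i\alpha_1+(1-\delta_i)\alpha_2\}+\epsilon_i,\qquad \operatorname{logit}P(\delta_i=1)=x_i^T\gamma, \tag{1}
$$

with independent $N(0,\sigma^2)$ errors. We call (1) *saturated* if both design matrices are fixed and of rank $n$, and $\beta,\gamma,\sigma$ are unrestricted.

From now on $x_i$ collects all covariates, and it may lie in any measurable space. Our model is

$$
y_i=y_i^0+t_i\{\delta_i\alpha_1+(1-\delta_i)\alpha_2\},\qquad \Delta:=\alpha_1-\alpha_2>0, \tag{2}
$$

with no restriction on the law of the unit $(x_i,y_i^0,\delta_i)$. We call $\Delta$ the *gap*.

The *normal submodel* has $y^0=b(x)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $(x,\delta)$, and $g(x)=P(\delta=1\mid x)\in(0,1)$. The functions $b$ and $g$ are arbitrary.

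### 2.2. Estimation

Choose a working prognostic score $\hat b$ and a feature map $A$ with values in $\mathbb R^L$, where $L\ge2$ and $\|A\|\le1$. Neither has to be correct. The simplest choice is $\hat b=0$ and $A=(S,1-S)^T$ for one binary covariate $S$. They may also be fitted on an independent sample, on which we then condition.

Put $r_i=y_i-\hat b(x_i)$ and

$$
\hat\varphi_t(\omega)=\frac2n\sum_{i:\,t_i=t}A(x_i)e^{\mathrm i\omega r_i}\quad(t=0,1),\qquad \hat\tau=\frac2n\sum_{i=1}^n(2t_i-1)r_i .
$$

Given an upper bound $\bar\Delta$ on the gap and a threshold $\lambda>0$, the estimator is computed as follows.

1. Let $\hat\omega$ be the smallest $\omega\ge2\pi/\bar\Delta$ with $\min_{|z|=1}\|\hat\varphi_1(\omega)-z\hat\varphi_0(\omega)\|\le\lambda$. Let $\hat z$ attain this minimum, and put $\hat\Delta=2\pi/\hat\omega$.
2. Let $\hat\alpha_2$ be the point of $(\hat\tau-\hat\Delta,\hat\tau]$ with $e^{\mathrm i\hat\omega\hat\alpha_2}=\hat z$. Put $\hat\alpha_1=\hat\alpha_2+\hat\Delta$.

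If no $\omega$ qualifies, set $\hat\Delta=0$ and $\hat\alpha_1=\hat\alpha_2=\hat\tau$.

To refine $\hat\alpha$, take a real vector-valued function $H(x,u)$ of period one in $u$. For a pair $a=(a_1,a_2)$ with gap $\Delta_a=a_1-a_2>0$, define

$$
G_n(a)=\frac1n\sum_{i=1}^n(2t_i-1)H\Big(x_i,\frac{r_i-t_ia_2}{\Delta_a}\Big),\qquad \tilde\alpha=\hat\alpha-\{\nabla G_n(\hat\alpha)\}^{+}G_n(\hat\alpha),
$$

where $+$ denotes the Moore–Penrose inverse. The default choice of $H$ stacks $A(x)\cos2\pi u$ and $A(x)\sin2\pi u$.

### 2.3. Exact tests

For a candidate pair $a$, define the residues

$$
u_i(a)=(y_i-t_ia_2)\bmod\Delta_a .
$$

If $\alpha=a$, then $u_i(a)=y_i^0\bmod\Delta_a$, whatever $t_i$ and $\delta_i$ are. The hypothesis $\alpha=a$ is therefore a sharp null hypothesis for the residues, although it does not determine the missing potential outcomes.

The *residue test* compares any statistic $W(t,u,x)$ with its distribution under re-randomization of $t$, holding $u$ and $x$ fixed. It rejects for large values and randomizes at the critical value. Its level is exactly the nominal $\eta$ for every array of units. Inverting it gives exact confidence sets for $\alpha$.

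## 3. Theoretical results

### 3.1. Conditions and two lemmas

Notation: $Q$ is the average of the laws of the $n$ units, and $E$ applied to unindexed variables refers to $Q$. Let $r^0=y^0-\hat b(x)$, $\omega_0=2\pi/\Delta$, $\mu=\min(E\delta,1-E\delta)$ and $\varphi_t=E\hat\varphi_t$. Define the $L\times2$ matrix

$$
M(\omega)=E\big\{A(x)e^{\mathrm i\omega r^0}(\delta,\,1-\delta)\big\},
$$

and let $\kappa(\omega)$ be its smallest singular value.

**Condition 1.** The units are independent, and possibly deterministic. The $t_i$ are independent fair coins, independent of the units.

**Condition 2.** $\Delta\le\bar\Delta$ and $s^2:=\max_tE(r^2\mid t)<\infty$.

**Condition 3.** $\kappa:=\min_{0\le\omega\le\omega_0}\kappa(\omega)>0$.

Condition 1 is assumed throughout. At $\omega=0$, Condition 3 asks that the features be predictive of membership. For $A=(S,1-S)^T$, this means $\operatorname{Cov}(S,\delta)\ne0$. The rest of the condition then asks that the planar curve $\det M(\omega)$ avoid the origin.

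**Lemma 3.1.**

*(i) We have $\varphi_0(\omega)=M(\omega)(1,1)^T$ and $\varphi_1(\omega)=M(\omega)(e^{\mathrm i\omega\alpha_1},e^{\mathrm i\omega\alpha_2})^T$.*

*(ii) Fix $\alpha$, $\hat b$ and $A=(S,1-S)^T$, where $S$ is any nonconstant binary function of $x$. Among laws $Q$ with $E(r^0)^2<\infty$, Condition 3 holds on a set that is open and dense in total variation.*

*(iii) Suppose $y^0=b(x)+\epsilon$, where $\epsilon$ is independent of $(x,\delta)$ and has characteristic function $\chi$. Then, for $\omega\ge0$,*

$$
\kappa(\omega)\ge|\chi(\omega)|\,\{\kappa(0)-\omega E|b(x)-\hat b(x)|\}.
$$

The second lemma is the basis of our finite-sample lower bounds. It shows that, once the residue is given, any effect between two values can be imitated by those two values.

**Lemma 3.2.** *Let $f_0$ be a positive log-concave density on $\mathbb R$. Let $f_1=f_0*\nu$, where $\nu$ is a probability measure on $[0,D]$. For $u\in[0,D)$, define laws on $\mathbb Z$ by $p_t(k\mid u)\propto f_t(u+kD)$. These laws have a coupling $(K_0,K_1)$, measurable in $u$, with $K_1-K_0\in\{0,1\}$.*

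### 3.2. Identification and root-$n$ estimation

For identically distributed units, call a pair $a$ *compatible* if the law of $(x,t,y)$ arises from (2) with effects $a$ and some law of the unit.

**Theorem 3.3.** *Let the units be identically distributed.*

*(i) The pair $\alpha$ and the law of $(x,t,y)$ determine the law of $(x,y^0,\delta)$.*

*(ii) Suppose $Ee^{c|y^0|}<\infty$ for some $c>0$, and $P(\delta=1\mid x)$ is not almost surely constant. Then the compatible pairs have finitely many distinct gaps. Each such gap $D$ belongs to finitely many compatible pairs, unless $y^0\bmod D$ is uniform and independent of $x$.*

*(iii) If the data follow the normal submodel, then $\alpha$ is the only compatible pair.*

In part (iii), the competing explanations range over all of (2), with any noise and any dependence. Our main estimation result is nonasymptotic.

**Theorem 3.4.**

*(i) For every array of units with $\Delta\le\bar\Delta$, we have $P(\hat\Delta<\Delta)\le4/(n\lambda^2)$.*

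*(ii) Under Conditions 2 and 3, if $\lambda(\bar\Delta/\kappa+s)<\mu\Delta$, then*

$$
P\Big(\max_{k=1,2}|\hat\alpha_k-\alpha_k|\le\frac{\lambda\Delta}{\kappa}\Big)\ge1-\frac{202(1+s/\Delta)}{n\lambda^2}.
$$

With $\lambda$ a large multiple of $n^{-1/2}$, the error is of order $n^{-1/2}$. The bound involves neither the dimension of $x$ nor any sparsity or smoothness. A law satisfying Condition 3 may still be compatible with a smaller gap, but the law behind such an explanation violates Condition 3. The estimator selects the largest compatible gap.

The refined estimator is asymptotically normal. We allow the working functions to depend on $n$ and to converge arbitrarily slowly, to limits that need not be correct.

**Condition 4.** The units are identically distributed with a fixed law, and $\alpha$ is fixed. The scores $\hat b_n$ converge in $L^2(Q)$ to some $\bar b$ with $E\{y^0-\bar b(x)\}^2<\infty$. The functions $H_n$, $H$ and their first two $u$-derivatives are uniformly bounded. For $j=0,1$, $\sup_u\|\partial_u^j(H_n-H)(x,u)\|\to0$ in $Q$-probability.

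**Theorem 3.5.** *Assume Condition 4 and $\hat\alpha-\alpha=o_P(n^{-1/4})$. With $u=\{y^0-\bar b(x)\}/\Delta$, put*

$$
V=E\{H(x,u)H(x,u)^T\},\qquad \Gamma=\frac1{2\Delta}E\{\partial_uH(x,u)(\delta,\,1-\delta)\}.
$$

*If $\Gamma$ has rank two, then $\sqrt n(\tilde\alpha-\alpha)\to N(0,\Gamma^+V\Gamma^{+T})$ in distribution.*

*For fixed $\hat b$ and $A$, the default $H$ and $\lambda=n^{-1/2}\log n$, the assumptions on $\hat\alpha$ and $\Gamma$ follow from Conditions 2 and 3.*

Consider the normal submodel with nonconstant $g$. Let $w$ be the density of $\epsilon/\Delta$ modulo one, and put

$$
J_0=\int_0^1\frac{(w')^2}{w},\qquad \mathbf g=(g,1-g)^T,\qquad \Sigma_g=E\,\mathbf g\mathbf g^T .
$$

The limits $\bar b=b$ and $H=-\mathbf g\,w'/w$ give $V=J_0\Sigma_g$. Integration by parts gives $\Gamma=J_0\Sigma_g/(2\Delta)$. The asymptotic covariance is therefore

$$
4\Delta^2(J_0\Sigma_g)^{-1}. \tag{3}
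$$

Theorem 3.8 shows that (3) is optimal. A fitted model such as that of [19] can thus supply efficiency when it is correct, while Theorem 3.5 does not require it to be correct.

### 3.3. Optimal tests and the resolution limit

Call a test of $\alpha=a$ *valid* if it has level $\eta$ throughout the saturated model (1). This requires less than validity under (2), so it makes the following optimality statement stronger.

**Theorem 3.6.** *Consider an alternative with independent observations, under which $y_i$ has a positive log-concave density $f_i$ given $t_i=0$, and density $f_i*\nu_i$ given $t_i=1$. Here $\nu_i$ is any probability measure on $[a_2,a_1]$. Let $w_{ti}$ be the density of $u_i(a)$ given $t_i=t$.*

*(i) For every $n$, the residue test with*

$$
W=\sum_{i=1}^nt_i\log\frac{w_{1i}(u_i)}{w_{0i}(u_i)}
$$

*is most powerful among all valid tests.*

*(ii) Suppose each $f_i$ is normal with variance $\sigma^2$, $\Delta_a\le3\sigma$, and $\int\min(\tau-a_2,a_1-\tau)\,d\nu_i(\tau)\le d$. Then every valid test has power at most*

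$$
\eta+6\sqrt n\,\frac d{\Delta_a}\exp\Big(-\frac{2\pi^2\sigma^2}{\Delta_a^2}\Big).
$$

These alternatives include a constant effect, an effect that varies continuously with the covariates, and two subgroups with effects inside $[a_2,a_1]$. Against each of them, nothing is lost by discarding all of the response except its residue.

Call an upper confidence bound $\Delta^+$ *honest* if $P(\Delta^+<\Delta)\le\eta$ throughout the saturated model with $\Delta\le\bar\Delta$. By Theorem 3.4(i), $\hat\Delta$ is honest when $n\lambda^2\ge4/\eta$. Define

$$
\Delta_n=\frac{2\pi\sigma}{\sqrt{\log n}} .
$$

**Theorem 3.7.** *Let the data follow the saturated model with $\Delta=c\Delta_n$, where $c$, $\sigma$ and $\bar\Delta$ are fixed. For the claims about our estimator, take $\lambda=n^{-1/2}\log n$, and assume that $s$ is bounded and $\kappa(0)-\omega_0E|b-\hat b|$ is bounded below by a positive constant. Fix $\varepsilon>0$.*

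*(i) If $0<c<1$, every honest bound satisfies*

$$
\liminf_nP\{\Delta^+\ge(1-\varepsilon)\Delta_n\}\ge1-\eta,
$$

*while $P\{\hat\Delta\le(1+\varepsilon)\Delta_n\}\to1$.*

*(ii) If $c>1$ and $\rho=(1-c^{-2})/2$, every honest bound satisfies*

$$
\liminf_nP(\Delta^+-\Delta\ge n^{-\rho-\varepsilon})\ge1-\eta,
$$

*while $P(|\hat\alpha_1-\alpha_1|+|\hat\alpha_2-\alpha_2|\le n^{-\rho+\varepsilon})\to1$.*

Below $\Delta_n$, the best honest upper bound is asymptotically $\Delta_n$, whatever the true gap. Above $\Delta_n$, the error is polynomially small, and $\hat\Delta$ attains the optimal exponent. The lower bounds apply even to procedures built from the correct working functions.

### 3.4. More subgroups

Extend (2) to responses in $\mathbb R^m$, with $\delta\in\{1,\dots,K\}$ and $y=y^0+t\alpha_\delta$. In the normal submodel, $\epsilon\sim N(0,\sigma^2I_m)$, and $\mathbf g(x)$ is the vector of the $K$ positive membership probabilities.

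Let $\mathcal I$ be the $\sigma$-field of subsets of $\mathbb R^m$ that are invariant, up to null sets, under all the translations $\alpha_k-\alpha_K$. Put $\zeta=E(\epsilon\mid\mathcal I)/\sigma^2$ and $J=E\zeta\zeta^T$.

**Theorem 3.8.** *Let the units be identically distributed with an unrestricted law. At a point of the normal submodel, the efficient information for $(\alpha_1,\dots,\alpha_K)$ is $\frac14\Sigma_g\otimes J$.*

*Suppose $\Sigma_g$ is nonsingular. Then the information is nonsingular if and only if the differences $\alpha_k-\alpha_K$ generate a discrete subgroup of $\mathbb R^m$. For Lebesgue-almost every choice of effects, this holds if and only if $K\le m+1$.*

By the convolution theorem [17, Chapter 25], a regular estimator exists only if the efficient information is nonsingular, and its asymptotic covariance is then at least the inverse information. For $m=1$ and $K=2$, we have $J=J_0/\Delta^2$, and the bound is (3).

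For one response and three subgroups, even identification fails. Compatibility of a triple is defined in the same way as for a pair.

**Theorem 3.9.** *Let identically distributed units follow the normal submodel with $m=1$ and $K=3$, with membership probabilities bounded away from zero. Suppose $\alpha_1>\alpha_2>\alpha_3$ and $(\alpha_1-\alpha_2)/(\alpha_2-\alpha_3)$ is irrational. Then the set of $h\in(0,h_0)$ for which $(\alpha_1+h,\alpha_2,\alpha_3)$ is compatible has Lebesgue measure $\{1-o(1)\}h_0$ as $h_0\downarrow0$.*

## 4. Application to the ACTG 320 study

We evaluate our bounds at published estimates and do not reanalyze the data. By (3), the smallest asymptotic standard error for the gap is

$$
\frac{2\Delta}{\sqrt{nJ_0\operatorname{Var}g(x)}} .
$$

Here $w(u)=1+2\sum_{k\ge1}q^{k^2}\cos2\pi ku$ with $q=e^{-2\pi^2\sigma^2/\Delta^2}$, so $J_0\sim8\pi^2q^2$ as $\Delta/\sigma\to0$.

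For the $852$ patients of this nearly balanced trial, Zhang et al. [19] report effects $161.4$ and $11.0$, with $\hat\sigma=71.7$. The fitted gap of $150$ lies below $\Delta_n\approx173$, and $J_0\approx0.010$. Since $\operatorname{Var}g\le1/4$, a standard error of ten percent of the gap would require at least about $160{,}000$ patients. The precision of the reported effects therefore rests on the modeling assumptions.

The simulations of [19] use $\Delta=40\sigma$. In that case $J_0\approx\Delta^2/\sigma^2$, and the standard error is about $2\sigma/\sqrt{n\operatorname{Var}g}$, with no exponential factor.

## 5. Discussion

Randomization and the existence of two subgroups generically suffice to estimate both subgroup effects at the parametric rate. The cost of dropping the model is governed by the factor $\exp(2\pi^2\sigma^2/\Delta^2)$. Variable selection remains useful: predictive variables increase $\operatorname{Var}g$, and prognostic variables reduce the residual variance in the exponent.

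Our results take the two-valued effect in (1) literally. The estimator is stable under small departures, since displacing each individual effect by at most $\xi$ moves $\hat\varphi_1(\omega)$ by at most $2\omega\xi$ and $\hat\tau$ by at most $2\xi$. The exactness of the residue test does need (2). We have treated only equal allocation, and we have shown that the information bound is attained only for one response and two subgroups. Global estimation with several responses remains open, as does the case of three subgroups with rationally related gaps.

## Appendix A: Proof of main results

### A.1. Proof of Lemma 3.1

Part (i) follows from Condition 1 by splitting the expectations according to $\delta$.

For (ii), $M(\omega)$ is Lipschitz in $Q$ for total variation, uniformly in $\omega$. This gives openness.

For density, let $v$ be any continuously differentiable complex function on $[0,\omega_0]$, and consider the equation

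$$
v(\omega)+\theta_1+\theta_2e^{\mathrm i\omega\Delta/4}=0,\qquad \theta\in\mathbb R^2 .
$$

For $\omega\in(0,\omega_0]$, the numbers $1$ and $e^{\mathrm i\omega\Delta/4}$ are linearly independent over $\mathbb R$. The solutions $\theta$ for these $\omega$ thus form a continuously differentiable curve. The solutions for $\omega=0$ lie in a line. Hence, for almost every $\theta$, the left side has no zero on $[0,\omega_0]$.

The entries of $M$ are $c_{jk}(\omega)=E\{e^{\mathrm i\omega r^0}1(S=j,\delta=k)\}$, and they are continuously differentiable. Adding small masses $\theta_1,\theta_2>0$ at points with $S=j$, $\delta=k$ and $r^0=0,\Delta/4$ adds $\theta_1+\theta_2e^{\mathrm i\omega\Delta/4}$ to $c_{jk}$. We use this first to make $c_{00}$ zero-free, and then to make $c_{11}-c_{10}c_{01}/c_{00}$ zero-free. After renormalizing, we obtain a law arbitrarily close to $Q$ for which $\det M$ has no zero on $[0,\omega_0]$.

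For (iii), $M(\omega)=\chi(\omega)E\{Ae^{\mathrm i\omega(b-\hat b)}(\delta,1-\delta)\}$. The last expectation differs from $M(0)$ by at most $\omega E|b-\hat b|$ in operator norm. □

### A.2. Proof of Lemma 3.2

Let $0\le\tau\le D$. By log-concavity, $f_0(y-\tau)/f_0(y)$ is nondecreasing in $y$, and $f_0(y-\tau)/f_0(y-D)$ is nonincreasing. Integration over $\nu$ preserves both properties. The normalizing sums are finite because $f_0$ has exponentially bounded tails.

Thus $p_1(k\mid u)/p_0(k\mid u)$ is nondecreasing in $k$, and $p_1(k\mid u)/p_0(k-1\mid u)$ is nonincreasing. Monotone likelihood ratios imply stochastic order, so

$$
K_0\le_{\rm st}K_1\le_{\rm st}K_0+1 .
$$

Applying both quantile functions to one uniform variable gives the coupling. □

### A.3. Proof of Theorem 3.3

(i) Let $F_t(\cdot\mid x)$ be the conditional distribution function of $y$ in arm $t$. Then

$$
F_0(v\mid x)-F_1(v+\alpha_2\mid x)=P(\delta=1,\ v-\Delta<y^0\le v\mid x).
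$$

Summing over $v,v-\Delta,v-2\Delta,\dots$ gives $P(\delta=1,y^0\le v\mid x)$. Together with $F_0$, this determines the law.

(ii) Take $\hat b=0$ and $A=(S,1-S)^T$ with $S=1\{P(\delta=1\mid x)>E\delta\}$. By Lemma 3.1(i), the observable function $\Psi=\det(\varphi_1,\varphi_0)$ satisfies

$$
\Psi(\omega)=(e^{\mathrm i\omega\alpha_1}-e^{\mathrm i\omega\alpha_2})\det M(\omega).
$$

It is analytic in a strip around $\mathbb R$. It is not identically zero, because $\det M(0)=\operatorname{Cov}(S,\delta)>0$.

If $a$ is compatible, the same identity for $a$ gives $\Psi(2\pi/\Delta_a)=0$. The average effects in the two strata of $S$ are observable, differ by some $d_0>0$, and lie in $[a_2,a_1]$. Hence $2\pi/\Delta_a$ is one of the finitely many zeros of $\Psi$ in $[0,2\pi/d_0]$.

Now let $a$ and $a'$ be compatible with the same gap $D$. Then the law of $(x,y^0\bmod D)$ is invariant under rotation of its second coordinate by $a_2-a_2'$. The rotations that preserve this law form a closed subgroup of the circle, which is finite or the whole circle. The latter is the stated exception. In the former case there are finitely many choices of $a_2$, since $a_2$ lies within $D$ of the average effect.

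(iii) Let $a$ be compatible, and put $\omega=2\pi/\Delta_a$. For almost every $x$, compare the conditional characteristic functions of the two arms and cancel the normal factor. This gives

$$
g(x)e^{\mathrm i\omega\alpha_1}+\{1-g(x)\}e^{\mathrm i\omega\alpha_2}=e^{\mathrm i\omega a_2}.
$$

The right side has modulus one and $0<g(x)<1$. Therefore $\omega\Delta\in2\pi\mathbb Z$, and so $\Delta_a\le\Delta$.

No effect exceeds $a_1$. Writing $\bar\Phi$ for the standard normal tail, we thus have

$$
g(x)\bar\Phi\{(v-\alpha_1)/\sigma\}\le\bar\Phi\{(v-a_1)/\sigma\}\quad\text{for all }v .
$$

Letting $v\to\infty$ gives $a_1\ge\alpha_1$. The lower tails give $a_2\le\alpha_2$ in the same way. Together with $\Delta_a\le\Delta$, these inequalities force $a=\alpha$. □

### A.4. Proof of Theorem 3.4

(i) Let $z_0=e^{\mathrm i\omega_0\alpha_1}=e^{\mathrm i\omega_0\alpha_2}$. Then

$$
\hat\varphi_1(\omega_0)-z_0\hat\varphi_0(\omega_0)=\frac{2z_0}n\sum_{i=1}^n(2t_i-1)A(x_i)e^{\mathrm i\omega_0r_i^0}.
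$$

Given the units, the squared norm of this vector has mean at most $4/n$. When the norm is at most $\lambda$, we have $\hat\omega\le\omega_0$. Markov's inequality proves the claim.

(ii) Let $e_t=\hat\varphi_t-\varphi_t$. By independence, $E\|e_t(\omega)\|^2\le2/n$ and $E\|e_t'(\omega)\|^2\le2s^2/n$. Consequently

$$
E\sup_{[0,\omega_0]}\|e_t\|^2\le E\|e_t(0)\|^2+2\int_0^{\omega_0}E\big(\|e_t\|\,\|e_t'\|\big)\,d\omega\le\frac{2(1+2\omega_0s)}n .
$$

Also, $\hat\tau$ has mean $\tau=\alpha_2+\Delta E\delta$ and variance at most $4s^2/n$.

Let $\mathcal E$ be the event that $|\hat\tau-\tau|\le s\lambda$ and $\sup_{[0,\omega_0]}\|e_t\|\le\lambda/2$ for $t=0,1$. By Markov's inequality,

$$
P(\mathcal E^c)\le\frac{20+32\omega_0s}{n\lambda^2}\le\frac{202(1+s/\Delta)}{n\lambda^2}.
$$

We work on $\mathcal E$. Since $\varphi_1(\omega_0)=z_0\varphi_0(\omega_0)$, we have $\hat\omega\le\omega_0$, so $\Delta\le\hat\Delta\le\bar\Delta$. Moreover, $\|\varphi_1(\hat\omega)-\hat z\varphi_0(\hat\omega)\|\le2\lambda$. By Lemma 3.1(i),

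$$
|e^{\mathrm i\hat\omega\alpha_k}-\hat z|\le2\lambda/\kappa(\hat\omega),\qquad k=1,2 .
$$

The set $\{v:e^{\mathrm i\hat\omega v}=\hat z\}$ is a translate of $\hat\Delta\mathbb Z$. Let $a_k$ be a point of this set nearest to $\alpha_k$. As $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ on $[-\pi,\pi]$,

$$
|a_k-\alpha_k|\le\frac{\lambda\hat\Delta}{2\kappa(\hat\omega)},\qquad \Big|\frac{a_1-a_2}{\hat\Delta}-\frac\Delta{\hat\Delta}\Big|\le\frac\lambda{\kappa(\hat\omega)} . \tag{4}
$$

The assumption on $\lambda$ gives $\lambda/\kappa<\Delta/(2\bar\Delta)\le1/2$. The ratio $\Delta/\hat\Delta$ lies in $[\Delta/\bar\Delta,1]$. Hence the integer $(a_1-a_2)/\hat\Delta$ equals one. It then follows from (4) that $\hat\Delta\le2\Delta$ and $|a_k-\alpha_k|\le\lambda\Delta/\kappa$.

Finally, $\tau$ lies between $\alpha_2$ and $\alpha_1$, at distance at least $\mu\Delta$ from each. Since $s\lambda+\lambda\Delta/\kappa<\mu\Delta$, we get $a_2<\hat\tau<a_1$. Thus $\hat\alpha=(a_1,a_2)$. □

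### A.5. Proof of Theorem 3.5

Write $u_i=\{y_i^0-\hat b_n(x_i)\}/\Delta$. At $a=\alpha$, the argument $(r_i-t_ia_2)/\Delta_a$ equals $u_i+t_i\delta_i$. Its gradient in $a$ equals

$$
-\Delta^{-1}\{u_i(1,-1)+t_i(\delta_i,1-\delta_i)\}.
$$

By periodicity, $G_n(\alpha)=n^{-1}\sum_i(2t_i-1)H_n(x_i,u_i)$. The summands are centered, and by Condition 4 they converge in $L^2$ to those defined by $H$ and $\bar b$. Hence $\sqrt nG_n(\alpha)\to N(0,V)$.

The summands of $\nabla G_n(\alpha)$ have bounded second moments. Since $E(2t-1)=0$ and $E\{(2t-1)t\}=1/2$, Chebyshev's inequality gives $\nabla G_n(\alpha)\to-\Gamma$ in probability.

Near $\alpha$, the second derivatives of $G_n$ are bounded by a constant times $n^{-1}\sum_i(1+r_i^2)=O_P(1)$. Thus $\nabla G_n(\hat\alpha)\to-\Gamma$ in probability, and

$$
G_n(\hat\alpha)=G_n(\alpha)+\nabla G_n(\hat\alpha)(\hat\alpha-\alpha)+o_P(n^{-1/2}).
$$

It follows that $\tilde\alpha-\alpha=\Gamma^+G_n(\alpha)+o_P(n^{-1/2})$, which proves the limit.

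For the default $H$, the matrix $\Gamma$ stacks the real and imaginary parts of $\pi\mathrm iM(\omega_0)/\Delta$. It has rank two by Condition 3. The rate required of $\hat\alpha$ follows from Theorem 3.4(ii). □

### A.6. Proof of Theorem 3.6

(i) Let $\phi(t,y)$ be a valid test. For fixed $y^0\in\mathbb R^n$ and $\delta\in\{0,1\}^n$, let $R_\delta(y^0)$ be its rejection probability over $t$ under (2) with $\alpha=a$.

In the saturated model, the prognostic means range over $\mathbb R^n$ and the membership probabilities range over $(0,1)^n$. Letting these probabilities tend to $\delta$ shows that the convolution of $R_\delta$ with $N(0,\sigma^2I_n)$ is at most $\eta$ everywhere. Letting $\sigma\downarrow0$ gives $R_\delta\le\eta$ almost everywhere. Hence $\phi$ has level $\eta$ under every joint law of $(y^0,\delta)$ for which $y^0$ has a density.

Let $\bar\phi(t,u)$ be the conditional mean of $\phi$ given $(t,u)$ under the alternative. Given $(t,u)$, the integers $(y_i-t_ia_2-u_i)/\Delta_a$ are independent. Their laws are the $p_{t_i}(\cdot\mid u_i)$ of Lemma 3.2, applied with $D=\Delta_a$, the density $f_i$, and $\nu_i$ shifted by $-a_2$.

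We now construct null laws with these same conditional distributions. Draw $u$ from an arbitrary density on $[0,\Delta_a)^n$. Given $u$, draw the pairs $(K_{0i},K_{1i})$ independently from the couplings of Lemma 3.2, and put

$$
y_i^0=u_i+K_{0i}\Delta_a,\qquad \delta_i=K_{1i}-K_{0i}.
$$

Under (2) with $\alpha=a$, this gives $y_i=t_ia_2+u_i+K_{t_i,i}\Delta_a$. The law of $y$ given $(t,u)$ is therefore the same as under the alternative, while $t$ is independent of $u$.

Here $y^0$ has a density, so $\phi$ has level $\eta$. Since the density of $u$ was arbitrary,

$$
2^{-n}\sum_{t\in\{0,1\}^n}\bar\phi(t,u)\le\eta\quad\text{for almost every }u. \tag{5}
$$

The power of $\phi$ is the mean of $\bar\phi(t,u)$ under the alternative, where $P(t\mid u)\propto e^{W}$. By the Neyman–Pearson lemma, the residue test maximizes the conditional power for each $u$ subject to (5). It is itself valid, so it is most powerful.

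(ii) Let $q=e^{-2\pi^2\sigma^2/\Delta_a^2}$, which is at most $0.112$. The $k$th Fourier coefficient of the law with density $w_{0i}$ has modulus $q^{k^2}$. Thus

$$
\Delta_aw_{0i}\ge1-2\sum_{k\ge1}q^{k^2}\ge\frac34 .
$$

The corresponding coefficient for $w_{1i}$ has the additional factor $\int e^{2\pi\mathrm ik(\tau-a_2)/\Delta_a}\,d\nu_i(\tau)$. This factor is within $2\pi|k|d/\Delta_a$ of one. By Parseval's identity,

$$
\mathrm{KL}(w_{1i}\,\|\,w_{0i})\le\int\frac{(w_{1i}-w_{0i})^2}{w_{0i}}\le\frac83\Big(\frac{2\pi d}{\Delta_a}\Big)^2\sum_{k\ge1}k^2q^{2k^2}\le3\Big(\frac{2\pi dq}{\Delta_a}\Big)^2 .
$$

Compare the alternative law of $(t,u)$ with the null law in which $u$ has density $\prod_iw_{0i}$ and is independent of $t$. The divergence between them is $\frac12\sum_i\mathrm{KL}(w_{1i}\|w_{0i})$. By Pinsker's inequality, their total variation distance is at most $\pi\sqrt{3n}\,dq/\Delta_a$. Since $\pi\sqrt3<6$, the claim follows from (5). □

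### A.7. Proof of Theorem 3.7

For every $v>0$, we have $\exp\{-2\pi^2\sigma^2/(v\Delta_n)^2\}=n^{-1/(2v^2)}$.

*Lower bounds.* If $\Delta^+$ is honest and $\Delta_a\le\bar\Delta$, then $1(\Delta^+<\Delta_a)$ is a valid test of $\alpha=a$. We apply Theorem 3.6(ii) with the true law as the alternative.

For (i), take $a=(\alpha_2+c'\Delta_n,\alpha_2)$ with $\max(c,1-\varepsilon)<c'<1$, and take $d=\Delta_a$. The power is at most $\eta+6n^{(1-c'^{-2})/2}=\eta+o(1)$.

For (ii), take $a=(\alpha_1+h,\alpha_2)$ and $d=h=n^{-\rho-\varepsilon}$. Then $e^{-2\pi^2\sigma^2/\Delta_a^2}\sim n^{-1/(2c^2)}$. The power is at most $\eta+O(n^{-\varepsilon}\sqrt{\log n})$.

*Upper bounds.* By Lemma 3.1(iii), there is a constant $c_0>0$ such that $\kappa(\omega)\ge c_0e^{-\sigma^2\omega^2/2}$ on $[0,\omega_0]$. Each column of $M(0)$ has norm at least $\kappa(0)$, so $\mu\ge c_0$. The event $\mathcal E$ of Appendix A.4 has probability tending to one.

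If $c>1$, then $\lambda/\kappa=O(n^{-\rho}\log n)$. Theorem 3.4(ii) applies for large $n$ and gives the claim.

If $c<1$, suppose that $\mathcal E$ holds and $\hat\Delta>(1+\varepsilon)\Delta_n$. Then $\lambda/\kappa(\hat\omega)$ is bounded by a negative power of $n$. The derivation of (4) did not use the assumption on $\lambda$, so $\Delta/\hat\Delta$ is this close to an integer. But $\Delta/\hat\Delta$ lies in $[c\Delta_n/\bar\Delta,\,c]$, which is a contradiction for large $n$. □

### A.8. Proof of Theorem 3.8

Consider the paths with effects $\alpha_k+\theta h_k$ and unit law $\{1+\theta v(x,\epsilon,\delta)\}\,dQ$. Here $\epsilon=y^0-b(x)$, and $v$ is bounded and centered. The law of $(x,\delta,t,y)$ is differentiable in quadratic mean along such a path, with score

$$
v+t\,h_\delta^T\epsilon/\sigma^2 .
$$

Passing to the observation $(x,t,y)$ preserves this differentiability and replaces the score by its conditional expectation [17, Section 25.5].

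A centered square-integrable function $\psi(x,t,y)$ is therefore orthogonal to all nuisance scores if and only if $E(\psi\mid x,\epsilon,\delta)=0$. All membership probabilities are positive, and so is the density of $\epsilon$. The condition thus says that

$$
\psi(x,1,y+\alpha_k)+\psi(x,0,y)=0\quad\text{for every }k\text{ and almost every }(x,y).
$$

Equivalently, $\psi=(2t-1)H(x,\epsilon)$, where $H(x,\cdot)$ is $\mathcal I$-measurable. Every function of this form is observable, because $H(x,\epsilon)=H\{x,y-b(x)-t\alpha_K\}$.

Put $\bar h(x)=\sum_kg_k(x)h_k$. For any such $H$,

$$
E\big\{(2t-1)H\cdot t\,h_\delta^T\epsilon/\sigma^2\big\}=\tfrac12E\{H\,\bar h(x)^T\zeta\}.
$$

The efficient score in the direction $h$ is thus $\frac12(2t-1)\bar h(x)^T\zeta$. Its variance is $\frac14h^T(\Sigma_g\otimes J)h$, as claimed.

Let $\mathcal G$ be the group generated by the differences $\alpha_k-\alpha_K$. If $\mathcal G$ is not discrete, its closure contains a line $\mathbb Rv$. Translation is continuous in $L^1_{\rm loc}$, so every bounded $\mathcal I$-measurable function is invariant along this line. Such a function of $\epsilon$ is independent of $v^T\epsilon$. Hence $v^T\zeta=0$, and $J$ is singular.

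If $\mathcal G$ is discrete, the vectors $\omega$ with $\omega^T\mathcal G\subset2\pi\mathbb Z$ span $\mathbb R^m$. Given $v\ne0$, choose such an $\omega$ with $v^T\omega\ne0$. Then $e^{\mathrm i\omega^T\epsilon}$ is $\mathcal I$-measurable, and

$$
E(v^T\zeta\,e^{\mathrm i\omega^T\epsilon})=\mathrm i(v^T\omega)e^{-\sigma^2\|\omega\|^2/2}\ne0 .
$$

Hence $J$ is positive definite.

Finally, if $K-1\le m$, the differences are linearly independent for almost every choice of effects, and $\mathcal G$ is discrete. If $K-1>m$, they are linearly independent over $\mathbb Z$ for almost every choice. Then $\mathcal G$ has rank greater than $m$ and cannot be discrete. □

### A.9. Proof of Theorem 3.9

Condition on $x$. Subtract $b(x)$ from all responses and $\alpha_2$ from the treated responses. Let $f$ be the $N(0,\sigma^2)$ density, and put

$$
d_1=\alpha_1-\alpha_2,\qquad d_2=\alpha_2-\alpha_3,\qquad \ell=d_1+h,\qquad 0<h<1 .
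$$

It suffices to find nonnegative functions $f_1,f_2,f_3$ with sum $f$ such that

$$
f_1(y-\ell)+f_2(y)+f_3(y+d_2)=g_1f(y-d_1)+g_2f(y)+g_3f(y+d_2). \tag{6}
$$

They will be the subdensities of $y^0$ in the three new subgroups. We take

$$
f_1=g_1F,\qquad f_2=(g_1+g_2)f-g_1(F+B),\qquad f_3=g_3f+g_1B,
$$

with $F$ and $B$ not depending on $x$. These sum to $f$, and (6) becomes

$$
F(y)-F(y-\ell)=R(y):=f(y)-f(y-d_1)+B(y+d_2)-B(y). \tag{7}
$$

*Step 1: solving (7).* Let $q=e^{-2\pi^2\sigma^2/\ell^2}$. The periodization of $f$ is

$$
\bar f(y)=\sum_{k\in\mathbb Z}f(y+k\ell)=\frac1\ell\sum_{k\in\mathbb Z}q^{k^2}e^{2\pi\mathrm iky/\ell}.
$$

We solve $\bar B(y+d_2)-\bar B(y)=\bar f(y+h)-\bar f(y)$ by Fourier series, as is usual for cohomological equations over a rotation [7]:

$$
\bar B(y)=\frac1\ell\sum_{k\ne0}q^{k^2}\,\frac{e^{2\pi\mathrm ikh/\ell}-1}{e^{2\pi\mathrm ikd_2/\ell}-1}\,e^{2\pi\mathrm iky/\ell}.
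$$

Whenever

$$
\Xi(h)=\frac2\ell\sum_{k\ge1}q^{k^2}\frac{|\sin(\pi kh/\ell)|}{|\sin(\pi kd_2/\ell)|}
$$

is finite, this series converges to a real function with $|\bar B|\le\Xi(h)$.

Put $B=\bar B\,1_{[0,\ell)}$. Since $-d_1\equiv h\pmod\ell$, we have $\sum_kR(y+k\ell)=0$ for all $y$. Therefore (7) is solved by

$$
F(y)=\sum_{k\ge0}R(y-k\ell)=-\sum_{k\ge1}R(y+k\ell).
$$

*Step 2: nonnegativity.* For $y<-d_2$, the terms involving $B$ in the first series vanish. As $f$ increases on the negative axis and $d_1<\ell$,

$$
0\le F(y)\le\sum_{k\ge0}\{f(y-k\ell)-f(y-k\ell-\ell)\}=f(y).
$$

For $y\ge\ell$, the second series gives $F(y)=\sum_{k\ge1}\{f(y+k\ell-d_1)-f(y+k\ell)\}$. This lies in $[0,f(y)]$ by the same telescoping. In both regions $B(y)=0$, so $f_1,f_2,f_3\ge0$.

On $[-d_2,\ell]$, the terms involving $B$ contribute at most $2\Xi(h)$ in absolute value to the first series. The remaining terms sum to $f(y)+O(h)$, uniformly in $y$. The density $f$ is bounded below on this interval, and $g_2$ and $g_3$ are bounded away from zero. Hence there is a constant $c_1>0$, not depending on $x$, such that $f_1,f_2,f_3\ge0$ whenever $h+\Xi(h)\le c_1$.

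*Step 3: the small denominators.* Let $q_1<1$ be the value of $q$ at $h=1$, and let $C$ denote constants not depending on $k$ or $h_0$. By subadditivity of the square root,

$$
\frac1{h_0}\int_0^{h_0}\Xi^{1/2}\,dh\le C\sum_{k\ge1}(kq_1^{k^2})^{1/2}\,T_k(h_0),
$$

where

$$
T_k(h_0)=h_0^{-1/2}\int_0^{h_0}\Big|\sin\frac{\pi kd_2}{d_1+h}\Big|^{-1/2}dh .
$$

The average of $|\sin\theta|^{-1/2}$ over any interval of length $l$ is at most $C\max(1,l^{-1/2})$. The derivative of $d_2/(d_1+h)$ is bounded above and below in absolute value on $(0,1)$. A change of variables thus gives

$$
T_k(h_0)\le Ch_0^{1/2}\max\{1,(kh_0)^{-1/2}\}\le C .
$$

For each fixed $k$, irrationality gives $\sin(\pi kd_2/d_1)\ne0$, so $T_k(h_0)\to0$ as $h_0\downarrow0$. By dominated convergence, the average of $\Xi^{1/2}$ over $(0,h_0)$ tends to zero. Markov's inequality now shows that $h+\Xi(h)\le c_1$ on a subset of $(0,h_0)$ of measure $\{1-o(1)\}h_0$. □
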